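# Smoothing finds the hidden variables: tensor screening without a marginal signal condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Marginal screening misses an important variable whose marginal association with the response is cancelled by other variables. Smoothed tensor screening (STS) averages marginal utilities over adjacent entries, and was designed for smooth signals. We ask whether such averaging also finds hidden variables. A fixed neighborhood does so for every coefficient tensor only when the precision matrix is supported on that neighborhood. However, if the covariance is well conditioned and decays like any power $\alpha>0$ of the distance, every important entry has marginal signal around it at some scale. We therefore maximize the smoothed utility over the neighborhood size. The resulting ranking has the SURE screening property without a marginal signal condition, a smooth signal or a covariance estimate. For an $R$-way tensor whose nonzero standardized coefficients are at least $\tau$ in magnitude, it needs a model size of order $\tau^{-2}$, $\tau^{-2}\log(1/\tau)$ or $\tau^{-2R/\alpha}$, according as $\alpha>R$, $\alpha=R$ or $\alpha<R$. All three orders are optimal among rules based on marginal information. We also study the optimal size when arbitrarily small coefficients are present.

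**MSC2020 subject classifications:** 62F07, 62C20.

**Keywords and phrases:** Faithfulness, maximal function, SURE screening property, tensor.

## 1. Introduction

Images and other tensor predictors often have far more entries than there are observations. Screening reduces such data by ranking the entries according to their marginal dependence on the response [3, 4, 13]. Its guarantees assume that every important variable is also marginally important. This assumption, often called faithfulness [5], can fail in designs as simple as an autoregression [18]. An important variable with no marginal signal is said to be hidden.

The established remedies use the joint behavior of the predictors. Iterated screening [4] and forward regression [17] refit the model repeatedly. High-dimensional least squares projection [19] inverts an $n\times n$ Gram matrix, at a cost of order $n^2p$. Graphlet screening [10] and covariance-insured screening [7] threshold the sample covariance matrix, and partition-based screening [11] fits joint models within groups. The recent method of [15] is analyzed under the assumption that each important variable has a proxy with a large marginal signal.

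Tensor data offer another source of information, the positions of the entries. Min and Mai [14] use it in smoothed tensor screening (STS), which adds to each utility a multiple of the average utility of its neighbors. They justify their ranking condition by assuming both faithfulness and a piecewise constant signal, and they advise against STS when the signal is not smooth. Yet an entry can be cancelled only by entries correlated with it, and in an image these tend to be nearby. This suggests a question: *can an important entry hide from its neighborhood?*

We show that it cannot, provided that the size of the neighborhood may vary. Suppose that the covariance is well conditioned and decays like the distance to the power $-\alpha$, and that the nonzero coefficients are at least $\tau$ in magnitude. Then the marginal utilities $\phi_I$ satisfy
$$
\sum_I\frac{\phi_I^2}{(1+|I-J|)^{\alpha}}\ \ge\ c\,\tau^2\qquad\text{for every important entry }J. \tag{1.1}
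$$
The constant does not depend on the size of the tensor, or on the number, signs or arrangement of the important entries. From (1.1) we derive a variant of STS that has the SURE screening property at the usual sample size for marginal screening. It does not use $\alpha$, and its model size is optimal among marginal rules for every $\alpha$. To our knowledge, no earlier result dispenses with faithfulness using only marginal utilities and positions.

For $\alpha>R$, inequality (1.1) can be deduced from Jaffard's theorem on the decay of inverse matrices [9]. See [12] for its operator-valued form and [6] for its use in signal detection with a known covariance. That theorem requires summable decay. Our argument covers every $\alpha>0$ and every metric space.

Section 2 reviews STS and fixes notation. Section 3 identifies what a fixed neighborhood can achieve and introduces the new procedure. Section 4 contains the screening guarantees and the lower bounds, and Section 5 discusses their limits. The proofs are in the Appendix.

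## 2. Background

### 2.1. Tensor notation

The entries of the predictor $\mathbf X$ are indexed by the grid $\mathcal G=\prod_{r=1}^R\{1,\dots,p_r\}$, and $p=|\mathcal G|$. The distance between indices is $|I-J|=\max_r|i_r-j_r|$. We identify tensors with vectors in $\mathbb R^{\mathcal G}$ and write $e_J$ for the coordinate vectors. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm.

Fix $0<a<b$ and $L>0$. For $\alpha>0$, let $\mathcal C(\alpha)$ be the class of symmetric matrices $\Sigma=(\sigma_{IK})$ with
$$
a\,\mathrm{Id}\preceq\Sigma\preceq b\,\mathrm{Id},\qquad |\sigma_{IK}|\le L|I-K|^{-\alpha}\quad(I\ne K).
$$
Neither stationarity nor a Kronecker structure is required. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(R,\alpha,L,a,b)$, and $\asymp$ means equality up to such constants. Model sizes are expressed through
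$$
\Psi_\alpha(x)=\begin{cases}x,&\alpha>R,\\ x\log(e+x),&\alpha=R,\\ x^{R/\alpha},&\alpha<R.\end{cases}
$$

### 2.2. Marginal and smoothed screening

We observe $n$ independent copies of $(\mathbf X,Y)$. Let $\mathcal D$ be the set of entries on which the conditional law of $Y$ depends. Let $\phi_{nJ}\ge0$ be a marginal utility with population value $\phi_J\ge0$. As in [14], we assume the following.

**Condition (T2).** *There are $\epsilon_0>0$ and a decreasing function $\zeta_n$ such that $\mathrm{pr}(\max_J|\phi_{nJ}-\phi_J|>\epsilon)\le p\,\zeta_n(\epsilon)$ for $0<\epsilon<\epsilon_0$.*

With $\Omega_J=\{I\in\mathcal G:|I-J|=1\}$ and a weight $\nu>0$, STS ranks the entries by
$$
\phi_{nJ}^{\mathrm{Smooth}}=\phi_{nJ}+\frac{\nu}{|\Omega_J|}\sum_{I\in\Omega_J}\phi_{nI}.
$$
A method has the SURE screening property if its top $d_n$ entries contain $\mathcal D$ with probability tending to one.

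## 3. Maximal smoothed tensor screening

### 3.1. What a fixed neighborhood can see

Consider the linear model $Y=\langle\mathbf B,\mathbf X\rangle+\varepsilon$, with $\mathrm{cov}(\mathbf X)=\Sigma$ and $\varepsilon$ independent of $\mathbf X$. The marginal covariances are the entries of $\Sigma\mathbf B$.

**Proposition 3.1.** *Let $\Sigma$ be positive definite and $J\in W\subseteq\mathcal G$.*

*(i) If $(\Sigma^{-1})_{JI}=0$ for all $I\notin W$, then $\sum_{I\in W}|(\Sigma\mathbf B)_I|\ge\lambda_{\min}(\Sigma)|B_J|$ for every $\mathbf B$.*

*(ii) Otherwise, some $\mathbf B$ with at most $|W|+1$ nonzero entries has $B_J\neq0$ and $(\Sigma\mathbf B)_I=0$ for all $I\in W$.*

Part (i) applies with $W=\Omega_J\cup\{J\}$ to tensor normal predictors whose mode covariances are first-order autoregressive. For these designs, the original STS already sees hidden variables. Part (ii) shows that this depends on an exact Markov property.

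**Example 1.** Let $\mathbf X$ be a matrix with independent columns. Within a column, let the variances be $1$, the lag-one correlations $0.4$, and all other correlations $0$. Give five consecutive entries of one column the coefficients $1,-2,4,-8,16$, and set all other coefficients to zero. The middle three entries are uncorrelated with $Y$. The central entry therefore has population STS utility zero for every weight $\nu$.

### 3.2. The proposed procedure

Maximal STS has three steps. First, choose a threshold $\lambda\ge0$ at the noise level of the utilities and put
$$
f_I=(\phi_{nI}-\lambda)_+^2,
$$
with $f_I=0$ outside $\mathcal G$. Second, average over cubes centered at $J$ and keep the largest average:
$$
Mf(J)=\max_{h\in\{0,1,2,4,8,\dots\}}\ \frac1{(2h+1)^R}\sum_{|I-J|\le h}f_I .
$$
This is a discrete Hardy–Littlewood maximal function. Third, let $\widehat{\mathcal S}(d_n)$ consist of the $d_n$ entries with the largest $Mf(J)$, with ties broken arbitrarily.

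The radius $h=0$ corresponds to marginal screening, and $h=1$ to STS with equal weights. Radii beyond $2\max_rp_r$ are never needed. Cumulative sums give all the averages in $O(p\log p)$ operations, in addition to the cost of the marginal utilities.

## 4. Theoretical properties

### 4.1. A generic theorem

We begin with the inequality behind (1.1). Coefficients are allowed to take values in Hilbert spaces, so that additive models are included.

**Theorem 4.1.** *Let $(\mathcal D,\rho)$ be a finite metric space and $\alpha>0$. Let $\Gamma=(\Gamma_{IK})$ be a self-adjoint operator on a direct sum $\bigoplus_{I\in\mathcal D}\mathcal H_I$ of real Hilbert spaces, with*
$$
a\,\mathrm{Id}\preceq\Gamma\preceq b\,\mathrm{Id},\qquad\|\Gamma_{IK}\|\le L\rho(I,K)^{-\alpha}\quad(I\ne K). \tag{4.1}
$$
*There is $\delta\in(0,1]$, depending only on $(\alpha,L,a,b)$, with the following property. For $J\in\mathcal D$, choose $h\ge1$ so that the weights $w_I=\{h+\rho(I,J)\}^{-\alpha}$ sum to $\delta$. Then for every $\beta$,*
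$$
\sum_{I\in\mathcal D}w_I\|(\Gamma\beta)_I\|^2\ \ge\ \frac{a^2}{4}\sum_{I\in\mathcal D}w_I\|\beta_I\|^2. \tag{4.2}
$$
*If $\alpha\le2$, one may take $\delta=\min(1,a/L)$, whatever the value of $b$.*

The scale $h$ exists because the sum of the weights is at least $1$ at $h=1$ and decreases continuously to $0$. It adapts to how crowded the important entries are around $J$.

We replace faithfulness and smoothness by two conditions.

**Condition (H1).** *There are an operator $\Gamma$ satisfying (4.1) with $\rho(I,K)=|I-K|$ and a vector $\beta$ such that $\|\beta_I\|\ge\tau$ and $\phi_I\ge\|(\Gamma\beta)_I\|$ for all $I\in\mathcal D$.*

**Condition (H2).** *$\sum_{I:\,\phi_I>\lambda/2}\phi_I^2\le V$.*

In Condition (H1), $\tau$ bounds the joint effects, and $\phi_J$ may vanish at important entries. Under this condition, (4.2) gives (1.1) with $c=a^2\delta/4$.

**Theorem 4.2.** *Assume Conditions (H1), (H2) and (T2), and let $d_n\ge C\Psi_\alpha(V/\tau^2)$.*

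*(i) If $0<\lambda\le\min(a\tau/8,\epsilon_0)$, then*
$$
\mathrm{pr}\{\mathcal D\subseteq\widehat{\mathcal S}(d_n)\}\ge1-p\,\zeta_n(\lambda/2).
$$
*For $\alpha\le2$, the constant $C$ does not depend on $b$.*

*(ii) If $\alpha>R$, one may take $\lambda=0$. The probability is then at least $1-p\,\zeta_n\{\min(c\tau,\epsilon_0/2)\}$.*

Thus, when the decay is summable, the ranking has no tuning parameter.

### 4.2. Four screening utilities

Write $B_{\min}=\min_{J\in\mathcal D}|B_J|$.

**Corollary 4.1.** *Let $\Sigma\in\mathcal C(\alpha)$ have unit diagonal. Conditions (H1) and (H2) hold in each of the following cases, so that Theorem 4.2 applies under Condition (T2).*

*(i) Pearson correlation. In the linear model with $\mathrm{var}(Y)=1$, let $\phi_I=|\mathrm{corr}(X_I,Y)|$. Then $\tau=B_{\min}$ and $V=b$.*

*(ii) The $t$-statistic. Let $\mathrm{pr}(Y=k)=\pi_k$ and $\mathbf X\mid(Y=k)\sim N(\boldsymbol\mu_k,\Sigma)$ for $k=1,2$. Put $\mathbf B=\Sigma^{-1}(\boldsymbol\mu_2-\boldsymbol\mu_1)$ and $\phi_I=(\pi_1\pi_2)^{1/2}|\mu_{2I}-\mu_{1I}|$. Then $\tau=(\pi_1\pi_2)^{1/2}B_{\min}$ and $V=b\pi_1\pi_2\mathbf B^\top\Sigma\mathbf B$.*

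*(iii) Distance correlation. Let $\mathbf X\sim N(0,\Sigma)$, and let $Y$ depend on $\mathbf X$ only through $Z=\langle\mathbf B,\mathbf X\rangle$, where $\mathrm{var}(Z)=1$. Suppose that $\mathrm E|Y|<\infty$ and that $\mathrm E(Z\mid Y)$ is not almost surely zero. Let $\phi_I=\mathrm{dcorr}(X_I,Y)$. Then $\tau=\kappa_1B_{\min}$ and $V=\kappa_2^2b$, where $\kappa_1,\kappa_2>0$ depend only on the law of $(Z,Y)$.*

*(iv) Marginal nonparametric regression. Let $\mathbf X\sim N(0,\Sigma)$ and $Y=\sum_{I\in\mathcal D}m_I(X_I)+\varepsilon$, with independent noise and $\mathrm{var}(Y)=1$. Let $\phi_I=\mathrm{sd}\{\mathrm E(Y\mid X_I)\}$. Then $\tau=\min_{I\in\mathcal D}\mathrm{sd}\{m_I(X_I)\}$ and $V=b$.*

For Gaussian data in case (i), Bernstein's inequality gives Condition (T2) with $\zeta_n(\epsilon)=Ce^{-cn\epsilon^2}$. The same form holds in case (ii), with fixed class probabilities and bounded $V$, by Proposition A.1 of [14]. For estimation of the other two utilities, see [13] and [3].

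In cases (i) and (ii), take $\lambda$ to be a large multiple of $(\log p/n)^{1/2}$. The SURE screening property then holds whenever $p\to\infty$ and $n\tau^2/\log p\to\infty$. This is the usual requirement of marginal screening, with the smallest marginal effect replaced by the smallest joint effect. If also $\alpha>R$ and $p\ge n$, the customary size $d_n=\lceil n/\log n\rceil$ suffices.

The next corollary shows that a Kronecker covariance, as in the tensor normal model, needs less decay. It also covers long memory designs, whose largest eigenvalue is unbounded.

**Corollary 4.2.** *Consider the linear model with unit variances and the Pearson utility. Assume Condition (T2), and put $\tau=B_{\min}$ and $\lambda=c\tau\le\epsilon_0$, with $c$ a sufficiently small constant. In each case below, the top $d_n$ entries contain $\mathcal D$ with probability at least $1-p\,\zeta_n(\lambda/2)$.*

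*(i) $\Sigma=\bigotimes_r\Sigma_r$, each $\Sigma_r$ belongs to $\mathcal C(\alpha)$ on $\{1,\dots,p_r\}$, and $\alpha>1$. The entries are ranked by $\sum_If_I\prod_r(1+|i_r-j_r|)^{-\alpha}$, and $d_n\ge C\tau^{-2}$.*

*(ii) $\Sigma$ satisfies the conditions of $\mathcal C(\alpha)$ except for the upper eigenvalue bound, with $\alpha\le2$ and $\alpha<R$. The entries are ranked by maximal STS, and $d_n\ge C\tau^{-2R^2/\alpha^2}$. Here the constants do not involve $b$.*

One can always decrease $\alpha$ to meet the restrictions in (ii). Hence any polynomial decay, together with a lower eigenvalue bound, gives a model size that does not depend on $p$.

### 4.3. Optimality of the model size

Consider the centered Gaussian linear models with $\Sigma\in\mathcal C(\alpha)$ and $\mathrm{var}(Y)=1$. A *marginal rule of size $d$* is a possibly randomized rule that returns at most $d$ entries after seeing:

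- the exact law of $(X_I,Y)$ for every $I$;
- the responses $Y^1,\dots,Y^n$ and the cross-products $\sum_iX_I^iY^i$ for every $I$, from a sample whose size the rule may choose.

The rule may know $\tau$ and all the constants of the class. Let $d^*(\tau)$ be the least $d$ such that, on every $R$-way grid, some marginal rule of size $d$ contains $\mathcal D$ with probability at least $1/2$ in every model with $B_{\min}\ge\tau$.

**Theorem 4.3.** *For every $\alpha>0$ and $0<\tau\le c$,*
$$
d^*(\tau)\asymp\begin{cases}\tau^{-2},&\alpha>R,\\ \tau^{-2}\log(1/\tau),&\alpha=R,\\ \tau^{-2R/\alpha},&\alpha<R.\end{cases}
$$
*Maximal STS with $\phi_{nI}=|n^{-1}\sum_iX_I^iY^i|$ and $\lambda=a\tau/8$ attains this order once $n\ge C\tau^{-2}\log(2p)$.*

The number of important entries can be of order $\tau^{-2}$ and no larger. Hidden variables therefore cost only a constant factor when $\alpha>R$. When $\alpha\le R$, the restriction to marginal information has a price that no sample size removes.

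### 4.4. The role of small coefficients

Suppose now that arbitrarily small coefficients are allowed, and that we only wish to retain $\{J:|B_J|\ge\tau\}$. Define $d^\circ(\tau)$ in the same way as $d^*(\tau)$, with this target and no restriction on $B_{\min}$.

**Theorem 4.4.** *Let $0<\tau\le c$.*

*(i) If $\alpha>R$, then $d^\circ(\tau)\asymp\tau^{-2}$.*

*(ii) If $\alpha=R$, then $\log d^\circ(\tau)\asymp\log(1/\tau)$.*

*(iii) If $R/2<\alpha<R$, then $\log d^\circ(\tau)\asymp\tau^{-\theta}$, where*
$$
\theta=\log\frac{R}{2\alpha-R}\Big/\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}.
$$

*(iv) If $\alpha\le R/2$, then $d^\circ(\tau)=\infty$. There are arbitrarily large grids on which every successful marginal rule has size at least $cp$.*

*The upper bounds are attained by maximal STS applied to $\phi_I=|\mathrm{cov}(X_I,Y)|$ with $\lambda=0$.*

For $\alpha<R$, many small coefficients can together move the marginal signal very far from its source. The polynomial sizes in Theorem 4.3 thus depend on the gap between zero and nonzero coefficients. They do not follow from the decay of $\Sigma^{-1}$ alone.

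## 5. Conclusion

Smoothing marginal utilities has a use beyond smooth signals. When correlations decay with distance, it recovers hidden variables. Maximizing over the neighborhood size does so with the smallest order of model size available to a marginal rule.

Some questions remain. We have not determined the polynomial exponent in Theorem 4.4(ii), and we do not claim that Corollary 4.2(ii) is sharp. Covariances without decay, such as compound symmetry, are not covered. Some structural assumption like Condition (H1) is unavoidable: with independent standard normal entries, $Y=\mathrm{sign}(X_IX_K)$ is independent of every single entry. Finally, our constants are not optimized, and we have not studied finite-sample performance numerically.

## Appendix A: Proofs

### A.1. Proof of Proposition 3.1

In case (i), $B_J=\sum_{I\in W}(\Sigma^{-1})_{JI}(\Sigma\mathbf B)_I$, and each entry of $\Sigma^{-1}$ is at most $1/\lambda_{\min}(\Sigma)$ in magnitude.

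In case (ii), consider the kernel of $\mathbf B\mapsto(\Sigma\mathbf B)_W$. It contains $\Sigma^{-1}e_I$ for every $I\notin W$, so the $J$th coordinate does not vanish identically on it. The kernel has a basis indexed by $K\notin W$, whose $K$th member equals $1$ at $K$, $-\Sigma_{WW}^{-1}\Sigma_{WK}$ on $W$, and $0$ elsewhere. One of these vectors has a nonzero $J$th coordinate. ∎

### A.2. Proof of Theorem 4.1

We conjugate $\Gamma$ by a weight, as in the Combes–Thomas method [1]. The choice of $h$ is what replaces summability of the decay.

Put $r_I=h+\rho(I,J)$, $u_I=\log r_I$ and $x_I=w_I^{1/2}\beta_I$. For an even function $k$, define
$$
Q[k]=\sum_{I,K}k(u_I-u_K)\langle x_I,\Gamma_{IK}x_K\rangle .
$$
Let $g(u)=\cosh(\alpha u/2)-1$. Since $\Gamma$ is self-adjoint,
$$
\sum_Iw_I\langle\beta_I,(\Gamma\beta)_I\rangle=\sum_{I,K}e^{\alpha(u_K-u_I)/2}\langle x_I,\Gamma_{IK}x_K\rangle=\langle x,\Gamma x\rangle+Q[g]. \tag{A.1}
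$$
It suffices to show that $|Q[g]|\le a\|x\|^2/2$. The left side of (A.1) is then at least $a\|x\|^2/2$, and the Cauchy–Schwarz inequality gives (4.2). We use two bounds on $Q$.

First, let $k$ be even, Lipschitz and compactly supported, and put $\|k\|_{H^1}^2=\int(k^2+k'^2)$. Then $k(u)=\int\hat k(\xi)\cos(\xi u)\,d\xi$, and the Cauchy–Schwarz inequality with Plancherel's identity gives $\int|\hat k|\le\|k\|_{H^1}$. Now $Q[\cos(\xi\,\cdot)]$ is the sum of the quadratic forms of $\Gamma$ at $(x_I\cos\xi u_I)_I$ and at $(x_I\sin\xi u_I)_I$. It therefore lies in $[0,b\|x\|^2]$, and
$$
|Q[k]|\le b\|k\|_{H^1}\|x\|^2. \tag{A.2}
$$

Second, suppose that $|k(u)|\le Ae^{\alpha|u|/2}(1-e^{-|u|})^\alpha$ for all $u$. By the triangle inequality,
$$
|k(u_I-u_K)|\le A\frac{|r_I-r_K|^\alpha}{(r_Ir_K)^{\alpha/2}}\le A\rho(I,K)^\alpha(w_Iw_K)^{1/2}.
$$
The diagonal terms of $Q[k]$ vanish, so (4.1) gives
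$$
|Q[k]|\le AL\Big(\sum_Iw_I^{1/2}\|x_I\|\Big)^2\le AL\delta\|x\|^2. \tag{A.3}
$$

If $\alpha\le2$, then $g(u)=\frac12e^{\alpha|u|/2}(1-e^{-\alpha|u|/2})^2$ meets the hypothesis of (A.3) with $A=1/2$. Thus $\delta=\min(1,a/L)$ suffices.

For general $\alpha$, let $\chi(u)=\min\{1,(2-|u|)_+\}$ and $k_1(u)=g(u)\chi(u/\epsilon)$. As $\epsilon\to0$, we have $\|k_1\|_{H^1}=O(\epsilon^{3/2})$. Fix $\epsilon$ so that this norm is at most $a/(4b)$. The remainder $g-k_1$ vanishes on $[-\epsilon,\epsilon]$ and lies between $0$ and $e^{\alpha|u|/2}$. It meets the hypothesis of (A.3) with $A=(1-e^{-\epsilon})^{-\alpha}$. Taking $\delta=\min\{1,a/(4AL)\}$ and adding (A.2) and (A.3) completes the proof. ∎

### A.3. Proof of Theorem 4.2

The next lemma gives discrete forms of Hedberg's argument [8] and the Hardy–Littlewood inequality.

**Lemma A.1.** *Let $f\ge0$ be finitely supported on $\mathbb Z^R$, with $\sum_If_I\le V$.*

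*(i) If $\sum_I(1+|I-J|)^{-\alpha}f_I\ge y>0$, then $Mf(J)\ge cV/\Psi_\alpha(V/y)$.*

*(ii) For $z>0$, at most $2^RV/z$ indices satisfy $Mf\ge z$.*

*The constant $c$ depends only on $(R,\alpha)$.*

*Proof.* (i) Put $x=V/y\ge1$ and $H=(2x)^{1/\alpha}$. Indices with $|I-J|>H$ contribute at most $y/2$ to the sum. The index $J$ contributes at most $Mf(J)$. For $k\ge0$, the shell $2^{k-1}<|I-J|\le2^k$ contributes at most $C2^{k(R-\alpha)}Mf(J)$. Hence
$$
\frac y2\le C\,Mf(J)\sum_{k\ge0:\,2^k\le2H}2^{k(R-\alpha)}\le C\,Mf(J)\frac{\Psi_\alpha(x)}x .
$$

(ii) Each such index is the center of a cube on which $f$ has average at least $z$. Select disjoint cubes greedily, in decreasing order of radius. Every index in question lies within distance $2h$ of the center of a selected cube of radius $h$. Summing over the selected cubes, their number is at most $\sum(4h+1)^R\le2^R\sum(2h+1)^R\le2^RV/z$. ∎

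*Proof of Theorem 4.2.* (i) Work on the event $\max_I|\phi_{nI}-\phi_I|\le\lambda/2$. There,
$$
\phi_I-2\lambda\le f_I^{1/2}\le\phi_I\,1\{\phi_I>\lambda/2\},
$$
so $\sum_If_I\le V$. Fix $J\in\mathcal D$ and take the weights of Theorem 4.1. Minkowski's inequality, Condition (H1) and (4.2) give
$$
\Big(\sum_{I\in\mathcal D}w_If_I\Big)^{1/2}\ge\Big(\frac{a\tau}2-2\lambda\Big)\delta^{1/2}\ge\frac{a\tau}4\delta^{1/2}.
$$
Since $w_I\le(1+|I-J|)^{-\alpha}$, Lemma A.1(i) applies with $y=a^2\delta\tau^2/16$. Every important entry thus has $Mf\ge z$, where $z=cV/\Psi_\alpha(V/y)$. By Lemma A.1(ii), at most $C\Psi_\alpha(V/\tau^2)\le d_n$ entries reach this level, and all of them are selected.

(ii) By (1.1) and Lemma A.1(i), there is a constant $c_1>0$ such that $M(\phi^2)\ge9c_1^2\tau^2$ on $\mathcal D$. Work on the event $\max_I|\phi_{nI}-\phi_I|\le c_1\tau$. By Minkowski's inequality, $(Mf)^{1/2}$ and $\{M(\phi^2)\}^{1/2}$ differ by at most $c_1\tau$ everywhere. Important entries therefore have $Mf\ge4c_1^2\tau^2$. Any entry at that level has $M(\phi^2)\ge c_1^2\tau^2$, and there are at most $CV/\tau^2$ of these. ∎

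### A.4. Proofs of Corollaries 4.1 and 4.2

*Proof of Corollary 4.1.* In cases (i) and (ii), $\phi_I$ is a fixed multiple of $|(\Sigma\mathbf B)_I|$. Take $\Gamma=\Sigma_{\mathcal{DD}}$ and let $\beta$ be the same multiple of $\mathbf B_{\mathcal D}$. Condition (H2) follows from $\|\Sigma\mathbf B\|^2\le b\,\mathbf B^\top\Sigma\mathbf B$, where $\mathbf B^\top\Sigma\mathbf B\le1$ in case (i).

For (iii), put $\varrho=(\Sigma\mathbf B)_I\in[-1,1]$. It suffices to show that $\kappa_1|\varrho|\le\phi_I\le\kappa_2|\varrho|$. The residual $X_I-\varrho Z$ is Gaussian and independent of $(Z,Y)$. With $\Delta(s,t)=\mathrm Ee^{isZ+itY}-\mathrm Ee^{isZ}\,\mathrm Ee^{itY}$, it follows that
$$
\mathrm{dcov}^2(X_I,Y)=\frac1{\pi^2}\iint e^{-s^2(1-\varrho^2)}\frac{|\Delta(s\varrho,t)|^2}{s^2t^2}\,ds\,dt .
$$
The Cauchy–Schwarz inequality gives $|\Delta(s,t)|^2\le(1-e^{-s^2})(1-|\mathrm Ee^{itY}|^2)$. The resulting integral in $t$ is finite because $\mathrm E|Y|<\infty$. The integral in $s$ equals $2\sqrt\pi\{1-(1-\varrho^2)^{1/2}\}\le2\sqrt\pi\varrho^2$.

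For the lower bound, $\Delta(s,t)/s$ extends continuously to $s=0$, with value $i\,\mathrm E(Ze^{itY})$. By assumption, this is nonzero at some $t_0\ne0$. Thus $|\Delta(s,t)|\ge\kappa|s|$, for some $\kappa>0$, on a rectangle centered at $(0,t_0)$. Integrating over that rectangle gives a lower bound proportional to $\varrho^2$. The normalizing factor of $\mathrm{dcorr}(X_I,Y)$ depends only on the law of $Y$, which proves the claim.

For (iv), let $\mathcal H_I$ be the space of centered square-integrable functions of $X_I$, for all $I\in\mathcal G$. Let $\Gamma_{IK}$ be conditional expectation given $X_I$. Let $\beta_I$ be the centered $m_I$ on $\mathcal D$ and zero elsewhere. Then $\phi_I=\|(\Gamma\beta)_I\|$.

In the Hermite basis, $\Gamma$ is the direct sum of the entrywise powers $\Sigma^{\circ k}$, $k\ge1$. Hence $\|\Gamma_{IK}\|=|\sigma_{IK}|$. By the Schur product theorem, $(\Sigma-a\,\mathrm{Id})\circ\Sigma^{\circ(k-1)}$ and $(b\,\mathrm{Id}-\Sigma)\circ\Sigma^{\circ(k-1)}$ are positive semidefinite. Thus $\Gamma$ and its restriction to $\mathcal D$ satisfy (4.1). Finally, $\|\Gamma\beta\|^2\le b\langle\beta,\Gamma\beta\rangle\le b\,\mathrm{var}(Y)$. ∎

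*Proof of Corollary 4.2.* (i) Fix $J\in\mathcal D$. Apply Theorem 4.1 to $\Sigma_r$ on the whole of $\{1,\dots,p_r\}$, centered at $j_r$. It gives $\Sigma_rW_r\Sigma_r\succeq(a^2/4)W_r$, where $W_r$ is the diagonal matrix of weights. The scale $h_r$ satisfies $\delta\le Ch_r^{1-\alpha}$, so $h_r\le C$. Taking Kronecker products, the product weights satisfy
$$
\sum_Iw_I\phi_I^2\ge(a^2/4)^Rw_JB_J^2\ge c\tau^2,\qquad\sum_Iw_I\le1.
$$
On the event $\max_I|\phi_{nI}-\phi_I|\le\lambda/2$, Minkowski's inequality shows that every important entry has score at least $c\tau^2$, provided that $\lambda/\tau$ is small enough. The scores sum to at most $C\sum_If_I\le Cb^R$. At most $C\tau^{-2}$ entries can therefore reach that level.

(ii) Let $S=\{I:\phi_I>\lambda/2\}$. For every $v$, we have $\mathrm{cov}(\langle v,\mathbf X\rangle,Y)^2\le v^\top\Sigma v$. Maximizing over unit vectors supported on $S$, and bounding the largest eigenvalue by the largest absolute row sum, gives
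$$
\frac{\lambda^2|S|}4\le\sum_{I\in S}\phi_I^2\le\lambda_{\max}(\Sigma_{SS})\le C|S|^{1-\alpha/R}.
$$
Thus $|S|\le C\tau^{-2R/\alpha}$, and Condition (H2) holds with $V=C\tau^{2-2R/\alpha}$. Apply Theorem 4.2(i). ∎

### A.5. Proof of Theorem 4.3

The upper bound is Theorem 4.2(i) with $\Gamma=\Sigma_{\mathcal{DD}}$ and $V=b$, combined with Bernstein's inequality. For the lower bounds, write $\bar\sigma=(a+b)/2$.

**Lemma A.2.** *Let $\varphi\in\mathbb R^{\mathcal G}$ satisfy $\|\varphi\|^2\le a/2$, and let $\mathcal Q\subseteq\mathcal G$. For $J\in\mathcal Q$, let $\Sigma_J\in\mathcal C(\alpha)$ have constant diagonal $\bar\sigma$ and satisfy $\|\Sigma_J-\bar\sigma\,\mathrm{Id}\|_F^2\le F$. Then there is a Gaussian linear model $P_J$ with covariance $\Sigma_J$, coefficient $\Sigma_J^{-1}\varphi$ and $\mathrm{var}(Y)=1$. If a marginal rule of size $d$ selects $J$ with $P_J$-probability at least $1/2$ for every $J\in\mathcal Q$, then $d\ge|\mathcal Q|e^{-CF}/4$.*

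*Proof.* The model exists because $\varphi^\top\Sigma_J^{-1}\varphi\le1/2$. Define $P_0$ in the same way from $\bar\sigma\,\mathrm{Id}$. Each pair $(X_I,Y)$ has the same law in all these models.

Given the responses, put $S=\sum_i(Y^i)^2$. Under $P_J$, the vector of cross-products has conditional law $N\{S\varphi,\,S(\Sigma_J-\varphi\varphi^\top)\}$, and similarly under $P_0$. The matrices $\Sigma_J-\varphi\varphi^\top$ and $\bar\sigma\,\mathrm{Id}-\varphi\varphi^\top$ have eigenvalues in $[a/2,b]$. The Gaussian formula then bounds the Kullback–Leibler divergence of the rule's data under $P_J$ from that under $P_0$ by $CF$, for every $n$.

Let $E_J$ be the event that $J$ is selected. The data processing inequality gives
$$
CF\ge\tfrac12\log\{1/P_0(E_J)\}-\log2 .
$$
The claim follows from $\sum_JP_0(E_J)\le d$. ∎

*Proof of the lower bound.* Put
$$
c_0=\min\{3^{-\alpha}L,(b-a)/2\},\qquad t=\bar\sigma^2\tau/c_0,\qquad N=\big\lfloor\{a/(2t^2)\}^{1/R}\big\rfloor .
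$$
For small $\tau$, we have $N^R\asymp\tau^{-2}$. Let $S_N=\sum_{k\le N}k^{R-1-\alpha}$ and $\ell=\lceil2S_N^{1/\alpha}\rceil\le3S_N^{1/\alpha}$. Take
$$
\mathcal G=\{1,\dots,N\ell\}^R,\qquad A=\{\ell,2\ell,\dots,N\ell\}^R,\qquad\mathcal Q=\mathcal G\setminus A,\qquad\varphi=t1_A .
$$
Then $\|\varphi\|^2\le a/2$.

Fix $J\in\mathcal Q$. For each $k\le N$, at least $k^R$ points of $A$ lie within distance $k\ell$ of $J$. Hence
$$
\sum_{I\in A}|I-J|^{-\alpha}\ge\sum_{k\le N}\{k^R-(k-1)^R\}(k\ell)^{-\alpha}\ge\ell^{-\alpha}S_N\ge3^{-\alpha}.
$$
We can therefore choose $u$ supported on $A$ with $0\le u_I\le L|I-J|^{-\alpha}$ and $\sum_Iu_I=c_0$. Set
$$
\Sigma_J=\bar\sigma\,\mathrm{Id}+e_Ju^\top+ue_J^\top .
$$
Since $\|u\|\le c_0$, this matrix belongs to $\mathcal C(\alpha)$, and we may take $F=2c_0^2$. The solution of $\Sigma_J\mathbf B=\varphi$ is supported on $A\cup\{J\}$, with
$$
B_J=-\frac{tc_0}{\bar\sigma^2-\|u\|^2}\le-\tau,\qquad B_I=\frac{t-u_IB_J}{\bar\sigma}\ge\tau\quad(I\in A).
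$$
Thus $B_{\min}\ge\tau$ and $J\in\mathcal D$. Lemma A.2 yields
$$
d^*(\tau)\ge cN^R(\ell^R-1)\ge cN^RS_N^{R/\alpha}.
$$
Finally, $S_N$ has order $1$, $\log(e+N)$ or $N^{R-\alpha}$, according as $\alpha>R$, $\alpha=R$ or $\alpha<R$. ∎

### A.6. Proof of Theorem 4.4

Throughout, $\phi_I=|(\Sigma\mathbf B)_I|$, so that $\sum_I\phi_I^2\le b$. In the upper bounds, $J$ is an entry with $|B_J|\ge\tau$. The lower bounds in (i) and (ii) follow from $d^\circ\ge d^*$.

*Upper bound in (i).* Apply Theorem 4.1 on the whole grid. Since $\delta\le Ch^{R-\alpha}$, we have $h\le C$ and $w_J\ge c$. Hence $\sum_I(1+|I-J|)^{-\alpha}\phi_I^2\ge c\tau^2$, and Lemma A.1 applies.

*Upper bound in (ii).* Use (A.1) on the whole grid with $r_I=1+|I-J|$ and $w_I=r_I^{-\eta}$, where $0<\eta\le R/2$. Now $g(u)=\cosh(\eta u/2)-1$. By (A.2), $|Q[g\chi]|\le C\eta^2\|x\|^2$.

The function $g(1-\chi)$ vanishes on $[-1,1]$ and is at most $C\eta^2e^{R|u|/4}$. If $r_K\ge e\,r_I$, then $|I-K|\ge r_K/2$. The matrix of the form $Q[g(1-\chi)]$ therefore has entries bounded in magnitude by
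$$
C\eta^2\min(r_I,r_K)^{-R/4}\max(r_I,r_K)^{-3R/4}.
$$
Multiplying this bound by $r_K^{-R/2}$ and summing over $K\in\mathbb Z^R$ gives at most $C\eta^2r_I^{-R/2}$. By Schur's test, the matrix has norm at most $C\eta^2$.

For a small constant $\eta$, we obtain $\sum_Ir_I^{-\eta}\phi_I^2\ge a^2\tau^2/4$. Lemma A.1 with exponent $\eta$ gives $d^\circ(\tau)\le C\tau^{-2R/\eta}$.

*Upper bound in (iii).* Put
$$
\gamma=\frac R{2\alpha-R}>1,\qquad q=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},
$$
so that $\gamma=q^{-\theta}$. Choose $\Lambda\ge2$ with $\Lambda^{R/2-\alpha}\le q^3$. Define $r_0=1$ and $r_k=\Lambda^kr_{k-1}^\gamma$, so that $\log r_k\le C\gamma^k$. Let $\Pi_0$ be the coordinate projection onto $\{I:|I-J|\le1\}$, and $\Pi_k$ the projection onto $\{I:r_{k-1}<|I-J|\le r_k\}$. For $l\ge k+2$, we have $r_{l-1}\ge2r_k$, and so
$$
\|\Pi_k\Sigma\Pi_l\|_F^2\le Cr_k^Rr_{l-1}^{R-2\alpha}=C(r_k^\gamma/r_{l-1})^{2\alpha-R}\le Cq^{6l}.
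$$

Write $\Sigma-\bar\sigma\,\mathrm{Id}=T+U$, where $T$ consists of the blocks with $|k-l|\le1$. Then $\epsilon_k:=\sum_l\|\Pi_kU\Pi_l\|\le Cq^{2k}$. With $s=(b-a)/2$,
$$
|x^\top Tx|\le\sum_k(s+\epsilon_k)\|\Pi_kx\|^2 .
$$
Let $N=\sum_k(1+\epsilon_k/s)^{-1/2}\Pi_k$ and $\Sigma'=\bar\sigma\,\mathrm{Id}+NTN$. The matrix $\Sigma'$ is block tridiagonal, has its spectrum in $[a,b]$, and satisfies $\|\Pi_k(\Sigma'-\Sigma)\|\le Cq^{2k}$.

By Chebyshev's theorem, $1/x$ is within $Cq^j$ of a polynomial of degree $j$, uniformly on $[a,b]$. As in [2], this gives $\|\Pi_l\Sigma'^{-1}\Pi_k\|\le Cq^{|l-k|}$. The identity $\Sigma^{-1}=\Sigma'^{-1}+\Sigma'^{-1}(\Sigma'-\Sigma)\Sigma^{-1}$ now yields
$$
\|\Pi_l\Sigma^{-1}e_J\|\le Cq^l+C\sum_kq^{|l-k|+2k}\le Cq^l .
$$
Since $B_J=\langle\Sigma^{-1}e_J,\Sigma\mathbf B\rangle$, we have for every $m$
$$
|B_J|\le a^{-1}\Big(\sum_{|I-J|\le r_m}\phi_I^2\Big)^{1/2}+Cq^m .
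$$
Take the least $m$ for which the last term is at most $\tau/2$. Then $\gamma^m\le C\tau^{-\theta}$ and $M(\phi^2)(J)\ge c\tau^2r_m^{-R}$. Lemma A.1(ii) gives $d^\circ(\tau)\le Cr_m^R\tau^{-2}\le\exp(C\tau^{-\theta})$.

*Lower bounds in (iii) and (iv).* We pass the signal through a chain of growing cubes. Similar chains are used for state transfer under long-range interactions [16]. Keep $q$ as above and put $\varkappa=(b-a)/4$, so that $q+q^{-1}=\bar\sigma/\varkappa$.

Take positive integers $\ell_1,\dots,\ell_m$ such that, for $2\le k\le m$,
$$
\ell_k\ge2\ell_{k-1},\qquad\varkappa(\ell_{k-1}\ell_k)^{-R/2}\le L(3\ell_k)^{-\alpha}. \tag{A.4}
$$
Let $\mathcal G=\{1,\dots,3\ell_m\}^R$ and $\mathcal Q=\{1,\dots,\ell_m\}^R$. For $J\in\mathcal Q$, define
$$
A_0=\{J\},\qquad A_k=J+\{\ell_k+1,\dots,2\ell_k\}^R\ \ (0<k<m),\qquad A_m=\{2\ell_m+1,\dots,3\ell_m\}^R .
$$
These sets are disjoint, and $A_m$ does not depend on $J$. Points of $A_{k-1}$ and $A_k$ are at most $3\ell_k$ apart. Put $v_k=|A_k|^{-1/2}1_{A_k}$ and
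$$
\Sigma_J=\bar\sigma\,\mathrm{Id}-\sum_{k=1}^m\varkappa_k(v_{k-1}v_k^\top+v_kv_{k-1}^\top),\qquad\varphi=(a/2)^{1/2}v_m,
$$
where $\varkappa_1=\min(\varkappa,3^{-\alpha}L\ell_1^{R/2-\alpha})$ and $\varkappa_k=\varkappa$ for $k\ge2$. The eigenvalues lie within $2\varkappa$ of $\bar\sigma$. By (A.4), $\Sigma_J\in\mathcal C(\alpha)$, and we may take $F=2\varkappa^2m$.

On the span of $v_0,\dots,v_m$, the matrix $\Sigma_J$ is tridiagonal. Expanding along the first row, its determinant there is at most $\bar\sigma D_m$, where
$$
D_m=\varkappa^m(q^{-m}+q^{-m+2}+\dots+q^m)\le\frac{\varkappa^mq^{-m}}{1-q^2}
$$
is the determinant of the Toeplitz block on $v_1,\dots,v_m$. By Cramer's rule, $\mathbf B=\Sigma_J^{-1}\varphi$ satisfies
$$
B_J\ge(a/2)^{1/2}\frac{\varkappa_1\varkappa^{m-1}}{\bar\sigma D_m}\ge c_2\varkappa_1q^m
$$
for a constant $c_2>0$. Whenever $c_2\varkappa_1q^m\ge\tau$, Lemma A.2 shows that a successful rule on this grid has size
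$$
d\ge\ell_m^Re^{-Cm}/4. \tag{A.5}
$$

If $\alpha\le R/2$, take $m=1$ and any $\ell_1$. Then $\varkappa_1\ge c$, and for small $\tau$, (A.5) gives $d\ge cp$. This proves (iv).

If $R/2<\alpha<R$, the second inequality in (A.4) holds whenever $\ell_k\le c_3\ell_{k-1}^\gamma$, for a constant $c_3\le1$. Take $\ell_k=\lfloor c_3\ell_{k-1}^\gamma\rfloor$, with $\ell_1$ a large constant. Then (A.4) holds and $\varkappa_1\ge c$. The numbers $y_k=\log\ell_k+\log(c_3/2)/(\gamma-1)$ satisfy $y_1\ge1$ and $y_k\ge\gamma y_{k-1}$, so $\log\ell_m\ge\gamma^{m-1}$.

Choose the largest $m$ with $c_2\varkappa_1q^m\ge\tau$. Then $\gamma^m\ge c\tau^{-\theta}$, and for small $\tau$, (A.5) gives
$$
\log d^\circ(\tau)\ge R\gamma^{m-1}-Cm-\log4\ge c\tau^{-\theta}.
$$
This proves (iii). ∎
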